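# The Worst-Case Overshoot of Output Feedback for Nonlinear Systems Linear in the Internal State

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far output feedback can fall short of state feedback for the class of systems stabilized by Boker and Khalil, in which $m$ internal states enter linearly. Suppose that, under state feedback, a state of norm $s$ never grows beyond $g(s)$. For $m\ge2$, $g(s)\ge 2s$, a given radius $r$ and a suitable norm, we construct smooth non-minimum phase systems that satisfy all of their assumptions. On these systems, every deterministic causal output feedback lets some state of norm at most $r$ grow to nearly the $(m+1)$-fold iterate of $g$ at $r$. Under exponential detectability, $m+1$ iterations also suffice, if a term proportional to the initial uncertainty in the internal state is added to $g$. For analytic systems one iteration suffices, so our examples are not analytic. Finally, an example shows that no bound in terms of $g$ survives when two internal states enter nonlinearly.

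## 1 Introduction

High-gain observers can recover the trajectories of a state feedback design, as well as its stability. Paper [2] proves this for feedback of the states that the observer estimates, and [3] proves it for uncertain minimum phase systems. Paper [4] obtains semi-global stabilization under uniform observability, a hypothesis that is weakened in [5], [6] and [7].

Boker and Khalil [1] treat systems that are linear in the internal state and may be non-minimum phase. They combine an extended high-gain observer with a Kalman filter, and assume an input-to-state stability (ISS) property and bounds on a Riccati equation. The trajectories they recover are those of an auxiliary system that still contains the Kalman filter. This leaves open whether a better controller could recover the state feedback response itself, or at least its size.

Several limitations of feedback with incomplete information are known. Paper [8] shows that semi-global stabilization cannot in general be made global. Paper [9] studies transient growth in linear systems under observer-based feedback. For unknown linear discrete-time plants, [10] proves a cost exponential in the dimension, and [11] finds the exact minimax peak in the scalar case. We are not aware of a sharp bound, valid for all controllers, for known plants of the class in [1].

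In this work we give such a bound. Let $g$ bound the state feedback overshoot, and let $g^{[k]}$ denote its $k$-fold iterate. For $m\ge2$ internal states, $g(s)\ge2s$ and the norm (2) below, we show that the least peak under output feedback can be nearly $g^{[m+1]}(r)$, even under all the assumptions of [1]. An overshoot factor $K$ thus becomes $K^{m+1}$, and an exponential becomes a tower of height $m+1$. For exponentially detectable systems of this class, $m+1$ is the right number of iterations, with or without the ISS assumption.

Two ideas are borrowed. The lower bound reveals one unknown direction at a time, as in [10]. The upper bound keeps an estimate until the data refute it and counts the refutations by dimension, as in the adaptive controllers of [12] and [13].

Section 2 states the problem and the assumptions. Section 3 constructs the systems and proves the two bounds. Section 4 gives the example with nonlinear internal states, and Section 5 concludes.

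## 2 Preliminaries

### 2.1 Problem Formulation

The systems of [1] are

$$
\dot\eta=A_1(\xi,u)\eta+\phi_0(\xi,u),\qquad
\dot\xi=A\xi+B[C_1(\xi,u)\eta+a(\xi,u)],\qquad y=C\xi . \tag{1}
$$

Here $\eta\in\mathbb R^m$, $\xi\in\mathbb R^\rho$, $u$ and $y$ are scalars, and $(A,B,C)$ is a chain of $\rho$ integrators.

**Assumption 1.** The functions $A_1,\phi_0,C_1,a$ are smooth ($C^\infty$), and the origin is an equilibrium for $u=0$.

Write $|\cdot|$ for the Euclidean norm. For $\vartheta=(\eta,\xi)$ and $0<\delta\le r$, put

$$
\|\vartheta\|=\max\{|\eta|,\ |(\xi_1,\dots,\xi_{\rho-1})|,\ |\xi_\rho|/10\},\qquad
\mathcal L(r,\delta)=\{\|\vartheta\|\le r,\ |\eta|\le\delta\}. \tag{2}
$$

A *controller* on a set of initial states assigns to each of them a locally bounded measurable input on $[0,\infty)$. It must be causal: if the input assigned to $\vartheta_0$ produces the same output on $[0,t]$ from $\vartheta_0'$ as from $\vartheta_0$, then the two assigned inputs agree almost everywhere on $[0,t]$. Its *peak* is the supremum of $\|\vartheta(t)\|$ over time and initial states.

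This covers every deterministic output feedback with a fixed initialization and unique closed-loop solutions defined for all time. The feedback may be discontinuous, time-varying or infinite-dimensional. It may also use the exact values of $\xi$ and $\sigma=C_1\eta$, since $y$ and $u$ determine them. In particular, the auxiliary system of [1] is covered for every tuning.

### 2.2 State Feedback

**Assumption 2.** A smooth feedback $u=\gamma(\eta,\xi)$ with $\gamma(0,0)=0$ makes the origin globally asymptotically stable, and its solutions satisfy

$$
\|\vartheta(t)\|\le g(\|\vartheta(0)\|),\qquad t\ge0, \tag{3}
$$

for a function $g$ of class $\mathcal K_\infty$.

The *ISS condition* of [1] asks in addition that the system under $u=\gamma(\eta+\nu,\xi)$ be ISS with input $\nu$.

### 2.3 Detectability

**Assumption 3.** There are $\kappa\ge1$ and $\lambda>0$ such that any two solutions with the same input and output on $[0,t]$ satisfy
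$$|\eta(t)-\eta'(t)|\le\kappa e^{-\lambda t}|\eta(0)-\eta'(0)|.$$

The Kalman filter of [1] uses the equation

$$
\dot P=A_1P+PA_1^T+Q-PC_1^TR^{-1}C_1P,\qquad P(0)>0, \tag{4}
$$

with $Q(t)$ and $R(t)$ bounded above and below by positive multiples of the identity. We say that the *Riccati condition* holds if, for each such tuning, there are $p_1,p_2>0$ with $p_1I\le P^{-1}(t)\le p_2I$, whatever locally bounded measurable signals $\xi,u$ are inserted in $A_1$ and $C_1$. This implies both Riccati assumptions of [1], which concern particular signals.

It also implies Assumption 3 with $\kappa=\sqrt{p_2/p_1}$. Indeed, $\tilde\eta=\eta-\eta'$ satisfies $\dot{\tilde\eta}=A_1\tilde\eta$ and $C_1\tilde\eta=0$, so the derivative of $\tilde\eta^TP^{-1}\tilde\eta$ is $-\tilde\eta^TP^{-1}QP^{-1}\tilde\eta$.

## 3 Main Result

### 3.1 A Family of Systems

Take $\rho=3$, and write $\xi=(y,z,w)$ and $x=(y,z)$. Think of $y$ and $z$ as the position and speed of a cart on a track with $n$ stations. The cart can stop at station $j$ only if $\eta_j$ was made small beforehand, but $\eta_j$ shows in the output only when it is too late to change it. State feedback misses at most one station. Output feedback can be made to miss them all.

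Fix $m\ge2$, $n\ge1$, $g\in\mathcal K_\infty$ with $g(s)\ge2s$, and $\ell_0\ge1000+m$. Define

$$
\ell_{j+1}=g(\ell_j-50)-50\quad(0\le j\le n),\qquad \ell=\ell_{n+1},\qquad M=\ell^7,\qquad N=\ell^{11}. \tag{5}
$$

Then $\ell_{j+1}\ge\ell_j+850$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ with $\lambda_i=i/(m\ell)$. Let $e_i$ be the unit vectors of $\mathbb R^m$ and $\mathbf 1$ their sum. Indices of $\eta_j$, $e_j$ and $\lambda_j$ are read modulo $m$.

A *cutoff* of a compact set is a smooth function with values in $[0,1]$ that equals $1$ on the set and vanishes wherever the max-norm distance to the set is at least $1$. Choose the following functions.

- $\chi(y,z)$ is a cutoff of the union of $[\ell_0,\ell_1]\times[8,9]$ and, for $1\le j\le n$, the rectangles
$$[\ell_j,\ell_j+4]\times[4,5],\qquad[\ell_j+4,\ell_j+10]\times[2,12],\qquad[\ell_j+10,\ell_{j+1}]\times[8,9].$$
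- $c=c^+-c^-$, where $c^+$ and $c^-$ are cutoffs of $[5,6]\times[4,12]$ and $[8,9]\times[2,10]$.
- $\tau$ and $\omega$ are cutoffs of $[1,2]$ and $\{0\}$ in $\mathbb R$.
- $b(y)$ is a smooth convex combination of the $e_i$. For $1\le j\le n$, it equals $e_j$ on $[\ell_j,\ell_j+3]$ and $e_{j+1}$ on $[\ell_j+4,\ell_j+10]$.
- In the *linear case*, $\psi(s)=s$ and $n=m$. In the *saturated case*, used in Section 4, $n$ is arbitrary and $\psi$ is smooth and odd, with $|\psi(s)|\le|s|$ and $\psi(s)=200$ for $s\ge300$.

In both cases $\psi(s)$ and $s\psi'(s)$ are globally Lipschitz. Put

$$
F=-(1-\chi)(y+2z),\qquad q=\sum_{j=1}^n c(y-\ell_j,z)\psi(\eta_j),
$$
$$
\sigma=Mq-\omega(y)\mathbf 1^T\eta,\qquad v=M(w-F)-\sigma .
$$

The system is

$$
\dot\eta=-\Lambda\eta+b(y)v,\qquad \dot y=z,\qquad\dot z=w,\qquad\dot w=\sigma+u. \tag{6}
$$

In the linear case $\sigma=C_1(\xi)\eta$, and (6) has the form (1) with $A_1=-\Lambda-bC_1$, $\phi_0=Mb(w-F)$ and $a=u$.

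We record some consequences of the definitions. For every input,

$$
\dot z=w=F+q+d,\qquad d=\big(v-\omega(y)\mathbf 1^T\eta\big)/M. \tag{7}
$$

Since $e_{j+1}\ne e_j$,

$$
\dot\eta_j=-\lambda_j\eta_j\qquad\text{while } y\in[\ell_j+4,\ell_j+10]. \tag{8}
$$

Outside $\mathcal T=[\ell_0-1,\ell+1]\times[1,13]$ we have $F=-y-2z$ and $q=0$. Finally, $F\le0$ for $y,z\ge0$, and for $1\le j\le n$,

$$
F\le-1000\quad\text{on}\quad[\ell_j+1,\ell_j+2]\times[6,\infty)\ \text{ and }\ [\ell_j+11,\ell_j+12]\times[0,7]. \tag{9}
$$

### 3.2 Lower Bound

**Theorem 1.** *Let $m\ge2$, let $g\in\mathcal K_\infty$ satisfy $g(s)\ge2s$, and let $0<\delta\le r$ and $\beta<g^{[m+1]}(r)$. There is a system (1) with $\rho=3$, $a=u$ and $A_1,\phi_0,C_1$ independent of $u$ such that:*

1. *Assumptions 1–3 hold with this $g$ and $\kappa=1$. The state feedback is globally exponentially stabilizing, and the ISS and Riccati conditions hold.*
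2. *The zero dynamics are exponentially unstable, and $(A_1(0),C_1(0))$ is observable.*
3. *Every controller on $\mathcal L(r,\delta)$ has peak greater than $\beta$.*

**Remark 1.** The norm (2) serves only to avoid constant factors, since $\|\vartheta\|\le|\vartheta|\le11\|\vartheta\|$. If $g(s)\ge22s$, the theorem applied to $g/11$ gives a system that satisfies (3) in the Euclidean norm. The initial states in the proof have Euclidean norm at most $r+\delta$, and they force a peak of nearly $(g/11)^{[m+1]}(r)$.

### 3.3 Proof of Theorem 1

Steps 1–4 apply to both the linear and the saturated case. The $k_i$ denote positive constants.

*Step 1: the state feedback and the ISS condition.* Let
$$\zeta=v+\ell\sum_{j=1}^n\tau(y-\ell_j)\eta_j .$$
Along (6), $\dot\zeta=Mu+G(\eta,\xi)$ with $G$ smooth and $G(0,0)=0$.

The functions $\sigma$, $\zeta$, $\partial\zeta/\partial y$, $\partial\zeta/\partial z$ and $-\Lambda\eta+bv$ are globally Lipschitz in $\eta$, uniformly in $\xi$. So is $(\partial\zeta/\partial\eta)\dot\eta$, because (8) turns each term $c\,\psi'(\eta_j)\dot\eta_j$ into $-\lambda_jc\,\eta_j\psi'(\eta_j)$. Hence
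$$|G(\eta+\nu,\xi)-G(\eta,\xi)|\le k_1(1+|\xi|)|\nu|.$$
Define
$$\gamma=-\big[G+N(1+|\xi|^2)\zeta\big]/M.$$
Under $u=\gamma(\eta+\nu,\xi)$ we have $\dot\zeta=-N(1+|\xi|^2)(\zeta+\Delta)$ with $|\Delta|\le k_2|\nu|$. Therefore

$$
|\zeta(t)|\le e^{-Nt}|\zeta(0)|+k_2\sup|\nu|. \tag{10}
$$

Since $b=e_j$ wherever $\tau(y-\ell_j)\ne0$,

$$
\dot\eta=-\Lambda\eta-\ell\sum_{j=1}^n\tau(y-\ell_j)\eta_je_j+b\zeta,\qquad\text{so}\qquad \frac{d}{dt}|\eta|\le-\lambda_1|\eta|+|\zeta|. \tag{11}
$$

Consider next the planar system $\dot y=z$, $\dot z=F$. From a point of $\mathcal T$, $y$ increases until $z$ first vanishes. From a point $(y_0,0)$ with $y_0>0$, the solution has $z=-y_0te^{-t}$ and never meets $\mathcal T$. As $\dot y\ge1$ in $\mathcal T$, every solution spends a total time of at most $\ell$ there.

A quadratic Lyapunov function of $\ddot y=-y-2\dot y$ decays exponentially outside $\mathcal T$ and grows at a bounded exponential rate inside. So the planar system is globally exponentially stable. Its Jacobian is bounded. By the converse theorem [14, Th. 4.14], it has a Lyapunov function $V$ with quadratic upper and lower bounds, $\dot V\le-k_3|x|^2$ and $|\nabla V|\le k_4|x|$. It is therefore ISS with respect to an additive input, with exponential decay and linear gain.

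In (7), that input satisfies $|q+d|\le k_5(|\eta|+|\zeta|)$. Thus $\nu\to\zeta\to\eta\to x$ is a cascade of exponentially ISS systems, and (7) then bounds $w$. This proves the ISS condition and, for $\nu=0$, global exponential stability.

*Step 2: the bound (3).* Let $\nu=0$ and $s=\|\vartheta(0)\|$. Then
$$|\zeta(0)|\le M(11+\sqrt5)s+2\ell s\le13.5Ms,\qquad |d|\le(|\zeta|+2\ell|\eta|)/M.$$
Using (5), (10), (11) and $\lambda_1\ge\ell^{-2}$, we obtain in turn

$$
\int_0^\infty|\zeta|\le\ell^{-3}s,\quad|\eta|\le(1+\ell^{-3})s,\quad\int_0^\infty|\eta|\le2\ell^2s,\quad\int_0^\infty|d|\le\ell^{-3}s,\quad|q|+|d|\le15s. \tag{12}
$$

It suffices to prove $|x|\le g(s)$, since then $|w|\le\sqrt5\,g(s)+15s\le10g(s)$.

Outside $\mathcal T$ we have $\frac{d}{dt}|x|^2=-4z^2+2zd$. Hence

$$
|x(t)|\le\max\Big\{s,\ \sup\{|x(t')|:t'\le t,\ x(t')\in\mathcal T\}\Big\}+\ell^{-3}s. \tag{13}
$$

If $s\le\ell_0-50$, the solution never reaches $\mathcal T$, and $|x|\le2s\le g(s)$. If $s>\ell_n-50$, then (13) and (5) give $|x|\le\max\{2s,\ell+50\}\le g(s)$.

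There remains the case $\ell_{j-1}-50<s\le\ell_j-50$ with $1\le j\le n$. We claim that the solution never visits $\mathcal T\cap\{y>\ell_j+12\}$. By (13), this gives $|x|\le\ell_j+50=g(\ell_{j-1}-50)\le g(s)$.

Suppose it does, and let $t_0$ be the first time at which $y=\ell_j$. By (13), $|x(t_0)|\le(\ell_j^2+169)^{1/2}+\ell^{-2}$, so $0\le z(t_0)<13.1$. If $z$ first vanishes at a time $t'\ge t_0$, then, as long as $x$ stays outside $\mathcal T$,
$$z(t'+t)=-y(t')te^{-t}+\int_0^t(1-\alpha)e^{-\alpha}\,d(t'+t-\alpha)\,\mathrm d\alpha\le\ell^{-2}.$$
So $\mathcal T$ is never entered after $t'$. The supposed visit therefore requires $z>0$, and hence $F\le0$, from $t_0$ until $y=\ell_j+12$.

Up to $y=\ell_j+4$ we have $q=0$, so $z\le14$. Crossing $[\ell_j+1,\ell_j+2]$ takes time at least $1/14$. If $z\ge6$ throughout this crossing, (9) would lower $z$ by more than $70$. So $z<6$ at some moment of it. Moreover, by (11) and (12), after the crossing
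$$|\eta_j|\le\ell e^{-\ell/14}+\ell^{-2}<0.1 .$$

Until $y=\ell_j+12$, $q$ is nonzero only when $\ell_j+4<y<\ell_j+10$ and $z>1$, which lasts at most $6$ time units. Thus $z$ stays below $6+0.6+\ell^{-2}<7$. Crossing $[\ell_j+11,\ell_j+12]$ then takes time at least $1/7$, during which (9) lowers $z$ by more than $100$. This contradicts $z>0$ and proves (3).

*Step 3: a missed station.* Consider the initial states

$$
\xi(0)=(\ell_0,9,0),\qquad\eta(0)\in\mathcal B_0=[-L,L]^m,\qquad L=2400\cdot2^n. \tag{14}
$$

In this step and the next we show that every controller on this set has peak at least $\ell$. Suppose instead that a controller keeps $\|\vartheta\|<\ell$ from all of these states.

Along any of its solutions, let $T$ be the first time at which $z=2$. Since $y<\ell$, we have $T<\ell/2$. On $[0,T]$, $y$ increases and $\omega(y)=0$. Because $\mathbf 1^Tb=1$, equation (6) gives $v=\mathbf 1^T(\dot\eta+\Lambda\eta)$. Hence, for every interval $I\subset[0,T]$,

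$$
\Big|\int_I d\,\Big|\le\frac{\sqrt m\,(2\ell+\ell/2)}{M}<1. \tag{15}
$$

This holds however large the input is.

For $i\ge2$, call $[i,i+1]$ a *barrier* over a range of $y$ if $F+q\ge0$ whenever the solution has $y$ in that range and $z\in[i,i+1]$. By (7) and (15), once $z\ge i+1$ in the range, $z$ stays above $i$ for the rest of it. In particular, the range is completed before $T$.

Let $H_j$ be the statement that $y$ reaches $\ell_j$ before $T$, with $z>8$. The barrier $[8,9]$ over $[\ell_0,\ell_1]$ gives $H_1$. If $H_j$ holds and $j\le n$, the barrier $[4,5]$ shows that $y$ reaches $\ell_j+4$ at a time $t_j<T$, with $z>4$. We claim that

$$
H_j\ \text{ and }\ |\eta_j(t_j)|\ge600\quad\Longrightarrow\quad H_{j+1}. \tag{16}
$$

By (8) and $\lambda_jT<1/2$, the component $\eta_j$ keeps its sign and has modulus at least $300$ until $y=\ell_j+10$. So $|\psi(\eta_j)|\ge200$ there.

Suppose $\eta_j>0$. Then $[4,5]$ is a barrier over all of $[\ell_j,\ell_j+6]$. If $z\le12$ throughout $[\ell_j+5,\ell_j+6]$, then $F+q\ge200$ for a time of at least $1/12$. This raises $z$ by more than $15$, which is impossible. So $z$ exceeds $12$ somewhere in that range. From there to $\ell_j+10$, $[11,12]$ is a barrier, since $c^-=0$ for $z\ge11$.

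Suppose $\eta_j<0$. Then $[2,3]$ is a barrier over $[\ell_j+4,\ell_j+10]$, since $c^+=0$ for $z\le3$. If $z\le10$ throughout $[\ell_j+8,\ell_j+9]$, then $F+q\ge200$ for a time of at least $1/10$, which is again impossible. So $z$ exceeds $10$ somewhere in that range. From there to $\ell_j+10$, $[9,10]$ is a barrier.

In both cases $z>9$ at $y=\ell_j+10$. The barrier $[8,9]$ over $[\ell_j+10,\ell_{j+1}]$ then gives (16).

*Step 4: choice of the initial state.* Let $(\eta,\xi,u)$ be a closed-loop solution. For another $\eta'(0)\in\mathcal B_0$, put

$$
\eta'(t)=\eta(t)+e^{-\Lambda t}\big(\eta'(0)-\eta(0)\big). \tag{17}
$$

If $\sigma(\eta',\xi)=\sigma(\eta,\xi)$ on $[0,t]$, then $(\eta',\xi)$ solves (6) with the same input. By causality, it is the closed-loop solution from $\eta'(0)$ on $[0,t]$.

We construct boxes $\mathcal B_0\supset\dots\supset\mathcal B_n$ with the following property for $1\le j\le n$: all solutions from $\mathcal B_{j-1}$ satisfy $H_j$, share $t_j$, and on $[0,t_j]$ share $\xi$ and $u$ and are related by (17). This holds for $j=1$, because $\sigma=0$ for every $\eta$ while $\ell_0\le y\le\ell_1+4$.

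Suppose it holds for $j$. On $\mathcal B_{j-1}$, $\eta_j(t_j)$ is an affine function of $\eta_j(0)$ alone, with slope $e^{-\lambda_jt_j}>1/2$. So $|\eta_j(t_j)|<600$ only on an open interval of length at most $2400$. If the corresponding side of the box has length $D$, it contains a closed interval of length $(D-2400)/2$ on which $\eta_j(t_j)$ has one sign and modulus at least $600$.

In the saturated case, form $\mathcal B_j$ by replacing that side by this interval. Each such step halves $D+2400$, so every side keeps length at least $2400$. In the linear case, replace the side by one point of the interval. There $n=m$, so no side is treated twice.

By (16), all solutions from $\mathcal B_j$ satisfy $H_{j+1}$. If $j<n$, fix one of them and define $\eta'$ by (17) for any $\eta'(0)\in\mathcal B_j$. On $[t_j,t_{j+1}]$, $\sigma$ depends on $\eta$ only through $\psi(\eta_j)$, and only while $y\le\ell_j+10$. During that time $\eta_j'=\eta_j$ in the linear case. In the saturated case both obey (8), have the same sign and have modulus at least $300$. Either way $\psi(\eta_j')=\psi(\eta_j)$, so the property holds for $j+1$.

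A solution from $\mathcal B_n$ satisfies $H_{n+1}$ and so reaches $y=\ell$. This is the desired contradiction.

*Step 5: the remaining hypotheses.* Two solutions of (6) with the same input and output have the same $\sigma=\dot w-u$, and hence the same $v$. Their difference obeys $\dot{\tilde\eta}=-\Lambda\tilde\eta$. So Assumption 3 holds with $\kappa=1$ in both cases.

In the linear case, $A_1=-\Lambda-bC_1$ turns (4) into
$$\dot P=-\Lambda P-P\Lambda+Q+Rbb^T-R^{-1}(PC_1^T+Rb)(PC_1^T+Rb)^T.$$
Hence $\operatorname{tr}\dot P\le-2\lambda_1\operatorname{tr}P+k_6$. The inverse $S=P^{-1}$ satisfies
$$\dot S=-SA_1-A_1^TS-SQS+C_1^TR^{-1}C_1 .$$
Since $A_1$ and $C_1$ are bounded, $\operatorname{tr}\dot S\le k_7(1+\operatorname{tr}S)-k_8(\operatorname{tr}S)^2$. Both traces are bounded independently of the inserted signals, which is the Riccati condition.

At the origin, $C_1(0)=-\mathbf 1^T$ and $A_1(0)=-\Lambda+b(0)\mathbf 1^T$. The trace of $A_1(0)$ is $1-(m+1)/(2\ell)>0$, so the zero dynamics $\dot\eta=A_1(0)\eta$ are unstable. The pair is obtained by output injection from $(-\Lambda,-\mathbf 1^T)$, which is observable because the $\lambda_i$ are distinct.

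*Step 6: scaling.* For large $\theta$, carry out the construction with $\theta g(s/\theta)$ in place of $g(s)$ and with $\ell_0=\theta r-9$. By (5) and continuity, $\ell/\theta\to g^{[n+1]}(r)$ as $\theta\to\infty$. So if $\beta<g^{[n+1]}(r)$ and $\theta$ is large, then $\ell>\theta\beta$ and the states (14) lie in $\mathcal L(\theta r,\theta\delta)$.

Dividing the state and the input by $\theta$ preserves the form of the system and the properties in Steps 1 and 5, and restores $g$ in (3). The linear case, with $n=m$, proves the theorem. $\square$

**Remark 2.** The solutions in Steps 3 and 4 reach $y=\ell$ without passing near $\xi=0$. The unstable zero dynamics place the example in the setting of [1], but they do not cause the peak. It is caused by the regions where $C_1$ vanishes, together with the large gain from $w$ to $\eta$ that yields (15).

### 3.4 Upper Bound

**Theorem 2.** *Let (1) satisfy Assumptions 1–3, let $0<\delta\le r$, and put $h(s)=g(s)+2\kappa\delta$. Let $\beta>h^{[m+1]}(r)$.*

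1. *For each $\mu>0$, a feedback that uses finitely many samples of $y$ takes all of $\mathcal L(r,\delta)$ into $\{\|\vartheta\|<\mu\}$ in bounded time while keeping $\|\vartheta\|<\beta$. It does so for all sample errors below some positive level.*
2. *With exact samples, there is a controller on $\mathcal L(r,\delta)$ with peak at most $\beta$ under which $\vartheta(t)\to0$.*

**Remark 3.** Fix $\kappa\geq 1$, $m\ge2$ and $g(s)\ge2s$. Let $J$ be the supremum, over systems that satisfy Assumptions 1–3, of the infimum of the peaks of controllers on $\mathcal L(r,\delta)$. The two theorems give
$$g^{[m+1]}(r)\le J\le h^{[m+1]}(r),\qquad\text{hence}\qquad\lim_{\delta\to0}J=g^{[m+1]}(r).$$
The same bounds hold if the ISS and Riccati conditions are also imposed. For $g(s)=Ks$, $\kappa=1$ and $\delta=r$, they give
$$K^{m+1}\le\frac Jr\le\frac{K+1}{K-1}\,K^{m+1}.$$

### 3.5 Proof of Theorem 2

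A *plan* is a finite rooted tree whose nodes carry piecewise continuous inputs on compact intervals. At each inner node, finitely many samples of $y$ from that interval select the next node. We require each leaf to last at least one time unit.

A plan *succeeds* on a set if, from every state of the set and for all sample errors below some fixed positive level, it keeps $\|\vartheta\|<\beta$ and ends with $\|\vartheta\|<\mu$. A compact set is *good* if some plan succeeds on an open set containing it.

**Lemma 1.** *Let $Z$ be compact, and let a piecewise continuous input on $[0,T]$ keep all solutions from $Z$ in $\{\|\vartheta\|<\beta\}$. Let $\Phi$ be the resulting transition map. Partition $Z$ into classes according to the output on $[0,T]$. If the image under $\Phi$ of every class is good, then $Z$ is good.*

*Proof.* The input keeps $\|\vartheta\|<\beta$ from some compact neighborhood $\bar Z$ of $Z$. Fix a dense sequence of sampling times in $[0,T]$. For $p\in Z$, choose a plan $\pi_p$ that succeeds on an open set $U_p$ containing the image of the class of $p$.

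Let $W_i(p)$ consist of the points of $\bar Z$ within distance $1/i$ of $Z$ whose first $i$ samples differ from those of $p$ by at most $3/i$. These compact sets decrease to the class of $p$. So $\Phi(W_{i(p)}(p))\subset U_p$ for some $i(p)$.

Let $O_p$ be the open set of interior points of $\bar Z$ whose first $i(p)$ samples differ from those of $p$ by less than $1/i(p)$. Finitely many of these sets cover $Z$. Keep only the corresponding points $p$, and let $i^*$ be the largest of their indices $i(p)$.

The new plan applies the input and takes $i^*$ samples. It finds a retained $p$ whose first $i(p)$ samples are within $2/i(p)$ of the measured ones, and runs $\pi_p$.

Suppose the initial state lies in a retained $O_p$, at distance less than $1/i^*$ from $Z$, and the errors are at most $1/i^*$. Then such a point exists. Whichever point $p$ is found, the initial state lies in $W_{i(p)}(p)$, so the state at time $T$ lies in $U_p$. $\square$

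A *history* is an input on an interval of positive length, together with an output that it produces from $\mathcal L(r,\delta)$. Let $E\subset\mathcal L(r,\delta)$ be the set of initial states consistent with a history, and let $Z$ be the set of their current states.

The history determines $\xi(\cdot)$. Given $\xi$ and $u$, $\eta(t)$ is affine in $\eta(0)$, and consistency is the affine condition $C_1\eta=\dot\xi_\rho-a$. Thus $E$ is the intersection of the compact convex set $\mathcal L(r,\delta)$ with an affine subspace of dimension at most $m$. If a longer history has a strictly smaller consistent set, that set has strictly smaller dimension.

We prove the following claim by induction on $k$:

> If $\dim E\le k$, $Z\subset\{\|\vartheta\|\le s\}$ and $h^{[k+1]}(s)<\beta$, then $Z$ is good.

Note that $h(s)\ge s$, by (3) at $t=0$. Pick a point of $Z$, let $\vartheta^*$ be its state feedback trajectory, and apply the input $u^*(t)=\gamma(\vartheta^*(t))$ to all of $Z$. Let $T^*$ be the supremum of the times up to which all these solutions exist and have the same output.

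Apply Assumption 3 from the start of the history. Before $T^*$, the solutions are within $2\kappa\delta e^{-\lambda t}$ of $\vartheta^*(t)$. Their norms are therefore at most $h(s)<\beta$.

If $T^*=\infty$, as always happens for $k=0$, the solutions converge to zero uniformly. A plan with one sufficiently long node then succeeds on $Z$, and by continuous dependence on a neighborhood of $Z$.

If $T^*<\infty$, choose $s'>h(s)$ with $h^{[k]}(s')<\beta$. The solutions and $u^*$ are bounded, so the solutions extend to a common time $T>T^*$ with norms at most $s'<\beta$. Their outputs on $[0,T]$ are not all equal. Each output class thus defines a longer history whose consistent set has dimension at most $k-1$. Its current set is good by induction, and Lemma 1 proves the claim.

Now choose $s>r$ with $h^{[m+1]}(s)<\beta$. Apply $u=0$ to $\mathcal L(r,\delta)$ for a time so short that the norms stay below $s$. The claim with $k=m$ and Lemma 1 show that $\mathcal L(r,\delta)$ is good. This is part 1.

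For part 2, choose $\mu_i\downarrow0$ so small that the $(m+1)$-fold iterate of $g+2\kappa\mu_i$ at $\mu_i$ is less than $\beta/i$. First use part 1 to reach norm less than $\mu_1$. Then, for $i=1,2,\dots$, use it to go from $\mathcal L(\mu_i,\mu_i)$ to norm less than $\mu_{i+1}$ while keeping $\|\vartheta\|<\beta/i$. Each stage lasts at least one time unit, so the input is defined for all time. $\square$

**Remark 4.** If the system is real analytic, Theorem 2 holds for every $\beta>h(r)$. The reason is the classical fact that distinguishable states of an analytic system can be distinguished in arbitrarily short time; see [15].

Indeed, if $T^*<\infty$, then $u^*$ separates two points of $Z$, and so does a nearby piecewise constant input. The output difference is analytic in the durations of the pieces. Its domain is connected, as one sees by shrinking the durations to zero, last piece first. It is therefore nonzero for some arbitrarily small positive durations. Using this short input in place of $u^*$ lowers $\dim E$ with an arbitrarily small increase of $s$, so the induction needs only $h(s)<\beta$.

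## 4 An Example with Nonlinear Internal States

Theorem 2 relies on the linearity of (1) in $\eta$. The saturated case of (6) shows that this cannot be dropped.

**Theorem 3.** *Let $0<\delta\le r$ and let $\beta>0$ be arbitrary. There is a smooth system*
$$\dot\eta=f_0(\eta,\xi),\qquad\dot\xi=A\xi+B[\sigma(\eta,\xi)+u],\qquad y=C\xi,$$
*with $m=2$ and $\rho=3$, that satisfies the ISS condition and Assumptions 2 and 3 with $g(s)=2s$ and $\kappa=1$, and for which every controller on $\mathcal L(r,\delta)$ has peak greater than $\beta$.*

*Proof.* Take the saturated case of Section 3.1 with $m=2$, $g(s)=2s$ and $n$ so large that $2^{n+1}r>\beta$. Steps 1–4, the first paragraph of Step 5 and the scaling in Step 6 all apply to this case. $\square$

The two cases differ in what a missed station reveals. In the linear case it reveals a whole coordinate of $\eta$, which can happen only $m$ times. In the saturated case it reveals only a sign, and the same coordinate can cause another miss.

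## 5 Conclusions

Under the assumptions of [1], the auxiliary system in the trajectory recovery theorem cannot be replaced by the state feedback loop, whatever deterministic causal controller is used. For smooth exponentially detectable systems with $m\ge2$ linearly entering internal states and $g(s)\ge2s$, the worst-case peak requires exactly $m+1$ iterations of the state feedback bound. Analyticity reduces this number to one, and nonlinear dependence on the internal state makes it unbounded.

The lower-bound systems depend on $g$, $r$, $\delta$ and $\beta$, and their coefficients are large. The case $m=1$, and sharp bounds under prescribed Lipschitz constants, remain open.
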